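\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\cgap}{c_{\mathrm{gap}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\renewcommand{\Im}{\operatorname{Im}}

\title{One Product Suffices: A Short Proof of the Square-Root Bound\\
for Locally Private Longitudinal Frequency Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under local differential privacy (LDP), a user who reports repeatedly must make one privacy budget $\eps$ last for the whole observation period. Ohrimenko, Wirth and Wu (2022) showed that if each of $n$ users holds a bit that changes at most $k$ times in $d$ periods, then the sum of the bits can be tracked online with error $O((1/\eps)\cdot\log d\cdot\sqrt{kn\log(d/\beta)})$, except with probability $\beta$. Their proof rests on a pre-computed noise vector whose analysis takes several pages of binomial estimates.

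We give a short, self-contained proof of this theorem, with an explicit constant and no restriction on $n$. A single formula defines the joint distribution of a user's reports: the uniform distribution is perturbed by the imaginary part of a classical complex Riesz product. The modulus of the product gives privacy, its linear term gives unbiasedness, and complex conjugation gives concentration. Appending one factor in each period makes the protocol online.
\end{abstract}

\noindent\textbf{Keywords:} Local Differential Privacy, Longitudinal Data, Riesz Products

\section{Introduction}

A service may wish to know, day after day, how many of its users have some setting enabled. In the local model of differential privacy, the service sees only randomized reports, and everything that one user ever sends must fit within a single privacy budget. Dividing that budget evenly among the days is wasteful when users seldom change the setting. Erlingsson et al.~\cite{EFMRTT19} turned this observation into the following task.

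\begin{quote}
\textbf{Research Problem:} Each of $n$ users has a private bit, which flips at most $k$ times during $d$ periods. In every period, estimate how many of the bits currently equal $1$.
\end{quote}

The error of their protocol is linear in $k$. Ohrimenko, Wirth and Wu~\cite{OWW22} reduced the dependence to $\sqrt{k}$ with a randomizer called \emph{FutureRand}. It draws $k$ randomized responses in advance, and resamples them if they fall outside a carefully chosen Hamming annulus. Its privacy proof splits a ratio of binomial sums into three ranges. Its utility proof pairs binomial terms and applies Stirling's formula and an entropy inequality. Two further reductions handle online inputs and inputs with fewer than $k$ non-zero entries.

\begin{quote}
\textbf{Research Question:} Is there a protocol with the same error whose guarantees can be read directly from its definition?
\end{quote}

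\noindent\textbf{Our Contributions.}
We give such a protocol, and thereby reprove the main theorem of~\cite{OWW22} in full. A user converts its data into dyadic differences $v_1,\dots,v_d$, whose squares sum to at most $K=k(1+\log d)$. It then sends one sign per period, so that the first $t$ signs equal $w_1,\dots,w_t$ with probability
\[
2^{-t}\Big(1+\frac{\eps}{5}\,\Im\prod_{s=1}^{t}\Big(1+\frac{i\,v_s w_s}{\sqrt K}\Big)\Big),
\qquad i=\sqrt{-1}.
\]
This formula removes the annulus, all binomial estimates, the pre-computation, and the case distinction on support size. It also removes the step of~\cite{EFMRTT19,OWW22} in which each user samples one dyadic order. The analysis of the randomizer consists of four short checks, and no outside result is needed beyond the inequalities of Jensen and Markov.

The product is due to Salem and Zygmund~\cite{SZ47}, and dyadic differences are standard in this area. Our contribution is to use the product as an online private randomizer.

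\medskip
\noindent\textbf{Organization.}
Sections~\ref{sec:problem} and~\ref{sec:prelim} fix the model and the dyadic notation. Section~\ref{sec:framework} derives the main theorem from three properties of a randomizer, and Section~\ref{sec:randomizer} verifies them. Section~\ref{sec:related} discusses earlier work. The appendix records a sharper bound for large $k$, which the main proof does not use.

\section{Problem Definition}\label{sec:problem}

We adopt the model of~\cite{OWW22}. Write $[d]=\{1,\dots,d\}$, and let $\log$ denote the binary logarithm. The horizon $d\ge2$ is a power of two, and $1\le k\le d$.

User $u\in[n]$ learns a bit $\st_u[t]\in\{0,1\}$ at each time $t\in[d]$. Put $\st_u[0]=0$, and call $t$ a \emph{change} if $\st_u[t]\ne\st_u[t-1]$. Every user's sequence is \emph{admissible}, meaning that it has at most $k$ changes. (If an initial value of $1$ is not counted as a change, replace $k$ by $k+1\le 2k$.) The quantity to be tracked is
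\[
a[t]\doteq\sum_{u\in[n]}\st_u[t].
\]
A protocol is \emph{online} if each user's report at time $t$ is computed without access to later data, and the server announces an estimate $\hat a[t]$ from the reports received up to time $t$.

\begin{definition}[Local Differential Privacy]
Let $\mathcal A(x)$ be the entire sequence of reports sent by a user with data $x$. The protocol is $\eps$-LDP if
$\Pr[\mathcal A(x)\in W]\le e^{\eps}\Pr[\mathcal A(x')\in W]$
for all admissible $x,x'$ and every set $W$ of report sequences.
\end{definition}

We seek an online $\eps$-LDP protocol for which $\max_{t}|\hat a[t]-a[t]|$ is small with probability at least $1-\beta$, whatever the admissible data.

\section{Preliminaries}\label{sec:prelim}

Throughout, $m\doteq1+\log d$. We attach one dyadic interval to each time, as in a Fenwick tree~\cite{Fen94}.

\begin{definition}[Dyadic Differences]
The \emph{order} of $t\in[d]$ is the largest $h$ such that $2^h$ divides $t$. For this $h$, let
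\[
t^-\doteq t-2^h,\qquad S_u[t]\doteq\st_u[t]-\st_u[t^-]\in\{-1,0,1\}.
\]
Let $\cC(t)$ consist of the terms of the sequence $t,\ t^-,\ (t^-)^-,\dots$ before it reaches $0$.
\end{definition}

For instance, $\cC(7)=\{7,6,4\}$. Note that user $u$ knows $S_u[t]$ at time $t$.

\begin{lemma}\label{lem:dyadic}
For every user $u$ and time $t$,
\[
\st_u[t]=\sum_{s\in\cC(t)}S_u[s],\qquad |\cC(t)|\le m,\qquad \sum_{s\in[d]}S_u[s]^2\le km .
\]
\end{lemma}

\begin{proof}
The first sum telescopes. Passing from $t$ to $t^-$ clears the lowest $1$ in the binary expansion of $t$, which has at most $m$ digits; hence $|\cC(t)|\le m$. Finally, $S_u[s]\neq0$ only if the interval $(s^-,s]$ contains a change. For times $s$ of the same order these intervals are disjoint, so each of the $m$ orders contributes at most $k$ to the last sum.
\end{proof}

\section{Framework}\label{sec:framework}

We prove the following explicit form of \cite[Theorem~4.1]{OWW22}.

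\begin{theorem}\label{thm:main}
Let $0<\eps\le1$ and $0<\beta<1$. There is an online $\eps$-LDP protocol such that, with probability at least $1-\beta$,
\[
\max_{t\in[d]}\big|\hat a[t]-a[t]\big|
\;\le\;\frac{10\,(1+\log d)}{\eps}\sqrt{kn\ln\frac{2d}{\beta}}
\;\in\;O\Big(\frac{\log d}{\eps}\sqrt{kn\ln\frac d\beta}\Big).
\]
\end{theorem}

The statement in~\cite{OWW22} also assumes $\eps^{-1}(\log d)\sqrt{k\ln(d/\beta)}\le\sqrt n$. We do not use this assumption.

\subsection{Overview}

At time $t$, user $u$ sends a random sign whose mean is a known multiple of $S_u[t]$. To estimate $a[t]$, the server adds the signs received at the times in $\cC(t)$ and rescales.

\subsection{Client Side}

\textbf{Randomizer.}
The client needs the following tool, which we construct in Section~\ref{sec:randomizer}.

\begin{theorem}[Product Randomizer]\label{thm:randomizer}
Let $0<\eps\le1$, $K>0$ and $\cgap\doteq\eps/(5\sqrt K)$. There is a randomizer $\cM$ that reads real numbers $v_1,\dots,v_d$ with $\sum_t v_t^2\le K$, and outputs $\omega[t]\in\{-1,1\}$ immediately after reading $v_t$, such that for all $w\in\{-1,1\}^d$ and $t\in[d]$:
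\begin{description}
\item[Property I.] $1-\eps/3\le 2^{d}\Pr[\omega=w]\le1+\eps/3$.
\item[Property II.] $\E\,\omega[t]=\cgap\cdot v_t$.
\item[Property III.] $\Pr[\omega=w]+\Pr[\omega=-w]=2\cdot2^{-d}$.
\end{description}
\end{theorem}

\noindent\textbf{Client-Side Algorithm.}
Each user $u$ runs an independent copy of $\cM$ with $K=km$. At time $t$, it feeds $S_u[t]$ to $\cM$ and reports the resulting sign $\omega_u[t]$. This input is valid by Lemma~\ref{lem:dyadic}.

\medskip
\noindent\textbf{Privacy Guarantee.}

\begin{lemma}\label{lem:privacy}
The protocol is $\eps$-LDP.
\end{lemma}

\begin{proof}
By Property~I, the probabilities of a report sequence under two admissible inputs have ratio at most
$\frac{3+\eps}{3-\eps}=1+\frac{2\eps}{3-\eps}\le1+\eps\le e^{\eps}$.
\end{proof}

\subsection{Server Side}

\textbf{Server-Side Algorithm.}
At time $t$, the server announces
\[
\hat a[t]\doteq\frac1{\cgap}\sum_{u\in[n]}\ \sum_{s\in\cC(t)}\omega_u[s].
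\]
Since $\cC(t)\subseteq[t]$, the protocol is online.

\medskip
\noindent\textbf{Utility Guarantee.}

\begin{lemma}\label{lem:utility}
For every $t\in[d]$ and $\eta>0$,
\[
\Pr\big[\,|\hat a[t]-a[t]|\ge\eta/\cgap\,\big]\le2e^{-\eta^2/(4mn)}.
\]
\end{lemma}

The main theorem follows at once, so we deduce it before proving the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Lemma~\ref{lem:privacy}. Take $\eta=2\sqrt{mn\ln(2d/\beta)}$, so that the bound in Lemma~\ref{lem:utility} equals $\beta/d$. By the union bound, with probability at least $1-\beta$ all $d$ errors are at most
\[
\frac{\eta}{\cgap}=\frac{5\sqrt{km}}{\eps}\cdot2\sqrt{mn\ln\frac{2d}\beta}
=\frac{10\,m}{\eps}\sqrt{kn\ln\frac{2d}{\beta}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:utility}]
Let $Y_u=\sum_{s\in\cC(t)}\omega_u[s]$. Property~II and Lemma~\ref{lem:dyadic} give $\E Y_u=\cgap\cdot\st_u[t]$, and therefore
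\[
\cgap\cdot(\hat a[t]-a[t])=\sum_{u\in[n]}(Y_u-\E Y_u).
\]
By Property~III, a function with $f(-w)=f(w)$ has the same mean at $\omega_u$ as at a vector of independent uniform signs. Hence, for every real $\lambda$,
\[
\E\cosh(\lambda Y_u)=(\cosh\lambda)^{|\cC(t)|}\le e^{m\lambda^2/2}.
\]
Jensen's inequality gives $e^{-\lambda\E Y_u}\le\E e^{-\lambda Y_u}$. Together with $xy\le(\frac{x+y}{2})^2$, this yields
\[
\E e^{\lambda(Y_u-\E Y_u)}
\le\E e^{\lambda Y_u}\cdot\E e^{-\lambda Y_u}
\le\big(\E\cosh(\lambda Y_u)\big)^2\le e^{m\lambda^2}.
\]
The $Y_u$ are independent. So for either sign and any $\lambda>0$, Markov's inequality gives
\[
\Pr\Big[\pm\sum_{u\in[n]}(Y_u-\E Y_u)\ge\eta\Big]\le e^{mn\lambda^2-\lambda\eta}.
\]
Choose $\lambda=\eta/(2mn)$ and add the two bounds.
\end{proof}

\section{Randomizer}\label{sec:randomizer}

It remains to prove Theorem~\ref{thm:randomizer}.

\subsection{Overview}

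The obvious way to give the signs the means $\cgap v_t$ is to assign $w$ the weight $2^{-d}(1+\cgap\sum_t v_tw_t)$. But the sum can be as large as $\sum_t|v_t|$, which may equal $K$, so privacy would force $\cgap\in O(\eps/K)$. We therefore want a bounded function of $w$ with linear part $\sum_t v_tw_t/\sqrt K$. The imaginary part of $\prod_t(1+iv_tw_t/\sqrt K)$ is such a function, because for real $x$ the modulus of $1+ix$ exceeds $1$ only to second order in $x$.

\subsection{Construction and Analysis}

For $0\le t\le d$ and signs $w_1,\dots,w_t$, define
\begin{equation}\label{eq:law}
Z_t\doteq\prod_{s=1}^{t}\Big(1+\frac{i\,v_sw_s}{\sqrt K}\Big),
\qquad
p_t(w_1,\dots,w_t)\doteq2^{-t}\Big(1+\frac{\eps}{5}\Im Z_t\Big).
\end{equation}
In particular, $Z_0=p_0=1$. Having output $w_1,\dots,w_{t-1}$, the randomizer $\cM$ reads $v_t$ and outputs $w_t\in\{-1,1\}$ with probability
\begin{equation}\label{eq:step}
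p_t(w_1,\dots,w_t)\,/\,p_{t-1}(w_1,\dots,w_{t-1}).
\end{equation}
This rule involves only $v_1,\dots,v_t$. Algorithm~\ref{alg:randomizer} implements it with one complex number as its state.

\begin{algorithm}[ht]
\caption{Product Randomizer $\cM$}\label{alg:randomizer}
\begin{algorithmic}[1]
\State $z\gets1$
\For{$t=1,\dots,d$}
\State Read $v_t$, and let $z_b\gets z\cdot(1+i\,v_t b/\sqrt K)$ for $b\in\{-1,1\}$.
\State Draw $b\in\{-1,1\}$ with probability $\frac12\,(5+\eps\Im z_b)/(5+\eps\Im z)$.
\State \textbf{output} $\omega[t]\gets b$, and set $z\gets z_b$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:randomizer}]
We check four facts about~\eqref{eq:law}.

\smallskip
\noindent\emph{Modulus.}
We have $|Z_t|^2=\prod_{s\le t}(1+v_s^2/K)\le\exp(\sum_s v_s^2/K)\le e<(5/3)^2$. Thus
\begin{equation}\label{eq:range}
|2^tp_t-1|\le\eps/3,
\end{equation}
and in particular $p_t>0$.

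\smallskip
\noindent\emph{Last factor.}
The average of $Z_t$ over $w_t=\pm1$ is $Z_{t-1}$, so $\sum_{w_t}p_t=p_{t-1}$. Hence the two numbers in~\eqref{eq:step} are positive and sum to $1$, and $\cM$ is well defined. Multiplying~\eqref{eq:step} over $t$ gives $\Pr[\omega=w]=p_d(w)$. Property~I is now~\eqref{eq:range} with $t=d$.

\smallskip
\noindent\emph{Linear term.}
Expand $2^dp_d(w)$ as a multilinear polynomial in $w_1,\dots,w_d$. Every monomial other than $w_t$, when multiplied by $w_t$, sums to zero over $\{-1,1\}^d$. So $\E\,\omega[t]=\sum_w w_t\,p_d(w)$ is the coefficient of $w_t$, namely $\frac\eps5\Im(iv_t/\sqrt K)=\cgap v_t$. This is Property~II.

\smallskip
\noindent\emph{Conjugation.}
Replacing $w$ by $-w$ conjugates $Z_d$, and so negates $\Im Z_d$. Thus $p_d(w)+p_d(-w)=2\cdot2^{-d}$, which is Property~III.
\end{proof}

\section{Related Works}\label{sec:related}

\noindent\textbf{Central Model.}
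Dyadic aggregation entered private continual counting through Dwork et al.~\cite{DNPR10} and Chan, Shi and Song~\cite{CSS11}. Jain et al.~\cite{JKRSS23} bound the Euclidean sensitivity of the dyadic tree in terms of the number of times an item's status flips. Lemma~\ref{lem:dyadic} is the same kind of count, and its per-order form appears in~\cite{OWW22}. We claim no novelty for it.

\medskip
\noindent\textbf{Local Model.}

\noindent\emph{Online Setting.}
The problem is due to Erlingsson et al.~\cite{EFMRTT19}. The closest work to ours is that of Ohrimenko, Wirth and Wu~\cite{OWW22}. The theorem is theirs, and so is the plan of sending correlated signs that are jointly almost uniform while each retains a known bias. Our clients always send $d$ bits, whereas theirs send about $d$ bits in the worst case and $O(d/\log d)$ on average. Wang et al.~\cite{Wang24} later gave another streamable mechanism for sparse vectors, aimed at matching offline accuracy even in the constant factor.

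\smallskip
\noindent\emph{Offline Setting.}
Duchi, Jordan and Wainwright~\cite{DJW18} gave unbiased private randomizers for the Euclidean ball and the cube, and B{\l}asiok et al.~\cite{BBNS19} gave a variant with subgaussian error. Edmonds, Nikolov and Ullman~\cite{ENU20} combined the latter with matrix factorizations. Section~\ref{sec:framework} follows that pattern for the dyadic factorization. Those randomizers read the whole vector before answering, and Theorem~\ref{thm:randomizer} is an online substitute for them. Zhou et al.~\cite{ZWCFS22} proved upper and lower bounds proportional to $\sqrt k$ for offline aggregation of $k$-sparse vectors.

\medskip
\noindent\textbf{Composed Randomizer.}
The annulus in FutureRand adapts a construction of Bun, Nelson and Stemmer~\cite{BNS19}. One could shorten the argument of~\cite{OWW22} by pre-computing the noise with the cube randomizer of~\cite{DJW18}, which biases the majority of the signs. That route still needs an estimate of a central binomial coefficient, the assignment of pre-computed signs to non-zero inputs, and an argument for the unused signs. In~\eqref{eq:law}, the bias is an explicit coefficient, a zero input contributes the factor $1$, and every prefix has a distribution of the same form.

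\medskip
\noindent\textbf{Riesz Products.}
Salem and Zygmund~\cite{SZ47} used Riesz products with imaginary coefficients to construct bounded functions with prescribed square-summable lacunary Fourier coefficients. For Riesz products on the discrete cube, see Blei~\cite[Section~4.4]{Blei14}. The modulus bound and the coefficient computation in Section~\ref{sec:randomizer} are this classical argument. We know of no earlier use of it in local privacy.

\appendix
\section{Appendix}

When $k$ is large, dropping the highest dyadic orders improves the bound.

\begin{corollary}
Theorem~\ref{thm:main} remains true with $1+\log d$ replaced by $m'\doteq1+\lceil\log(d/k)\rceil$.
\end{corollary}

\begin{proof}
Let $B=2^{m'-1}\ge d/k$. Redefine $t^-=0$ when $B$ divides $t$, keep $t^-$ unchanged otherwise, and define $S_u$ and $\cC$ from this map as before. We check Lemma~\ref{lem:dyadic} with $m'$ in place of $m$.

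The first sum still telescopes. Each step from a non-multiple of $B$ clears one of the lowest $m'-1$ binary digits, and a positive multiple of $B$ goes to $0$ in one step. Hence $|\cC(t)|\le m'$. The non-multiples of $B$ have $m'-1$ possible orders, each contributing at most $k$ to $\sum_s S_u[s]^2$. The multiples of $B$ contribute at most $d/B\le k$. So the sum is at most $km'$.

Section~\ref{sec:framework} now applies verbatim with $m'$ in place of $m$.
\end{proof}

\end{document}
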